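\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Desc}{\mathsf{Desc}}
\newcommand{\Circ}{\mathsf{Circ}}
\newcommand{\Cyc}{\mathsf{Cyc}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Fast}{\mathsf{Fast}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Dep}{\mathsf{Dep}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\pagestyle{plain}

\title{A Time Hierarchy for Circular Induction\\ over Zero and Successor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The circularity principle of Lucanu, Ro\c{s}u, Goriac and Caltais compares
experiments by their depth, and so avoids the trace condition of cyclic proofs.
We ask how much proving power depends on this choice of measure. We work over
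zero and successor, with no order or arithmetic in the language. Induction
principles are given by finitely many constructor patterns, and proofs may use
arbitrary first-order lemmas and nested inductions. For each $n\ge2$ we give a
goal with $n$ variables that has a cyclic proof and follows from a principle
whose descents from depth $N$ take $O(N^n)$ steps. It does not follow from all
the principles with $o(N^n)$ steps together, in any number of variables.
Descents by depth take linear time, so a goal specified by four conditional
equations already separates the circularity principle from cyclic proofs. The
number of variables is a second, independent resource: the circularity principle
with $k+1$ variables does not follow from all the valid schemes of arity $k$.
\end{abstract}

\section{Introduction}

Circular induction~\cite{ci} proves a goal by splitting its inductive variables
into constructor cases and reducing each case with the help of hypotheses. The
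user supplies no ordering. An ordering is nevertheless built into the extended
circularity principle of~\cite{ci}. An experiment is an assignment of ground
terms to the inductive variables, and it is measured by the largest depth of
these terms. We start with an example on which this measure runs into trouble.
Let $h$ be a Boolean operation on pairs of naturals, and write $h(t,t')$ for the
equation $h(t,t')=\mathit{true}$:
\begin{equation}\label{eq:four}
\begin{aligned}
&h(0,0)\\
&h(sx,0)&&\texttt{if }\ h(x,0)\land h(x,x)\\
&h(0,sy)&&\texttt{if }\ h(0,y)\land h(y,y)\\
&h(sx,sy)&&\texttt{if }\ h(x,sy)\land h(sx,y)\land h(x,x)\land h(y,y).
\end{aligned}
\end{equation}
The goal $(\forall x,y)\,h(x,y)$ holds, since every condition has a smaller
multiset of arguments than its conclusion. Unfolding the four equations gives a
cyclic proof in the sense of Brotherston and Simpson~\cite{bs}. It does not give
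a proof by depth, because $h(x,sy)$ is as deep as $h(sx,sy)$ when $x\le y$.

Such a failure is often repaired by a lemma or by a second induction. If the
conditions $h(x,x)$ and $h(y,y)$ are deleted from~(\ref{eq:four}), two nested
inductions prove the goal. If only those conditions are kept, it is enough to
prove the lemma $h(x,x)$ first. The authors of~\cite{ci} expect their local
discipline to be less general than the trace condition, but do not examine
whether the loss survives such repairs. This is our question: \emph{with
arbitrary lemmas and arbitrary nesting, does it still matter how experiments are
measured?}

It does, and the relevant quantity is time. By replacing a case with one of its
hypotheses again and again, we obtain a descent through the experiments. A
descent by depth that starts at depth $N$ ends within $N$ steps, whereas a
descent along~(\ref{eq:four}) can take on the order of $N^2$ steps. We prove
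that no combination of principles with subquadratic descents derives the goal
from~(\ref{eq:four}), and that the same happens at every degree
(Theorem~\ref{thm:time}). This is not a matter of comparing lengths. The rules
$(x,sy)\to(x,y)$ and $(sx,0)\to(x,x)$ also have quadratic descents, yet their
principle follows from two nested linear ones.

Depth is defined for a \emph{set} of inductive variables, so one may also ask
whether the size of this set matters. Theorem~\ref{thm:vars} shows that each
additional variable gives something that no valid scheme of smaller arity can
supply. Figure~\ref{fig:results} collects both results. They hold in the
language of zero, successor, predecessor and $h$. Lemmas may be arbitrary
first-order formulas of that language, but may not use new operations such as
$\le$ or $+$. Some restriction of this kind is necessary, since with arithmetic
cyclic proofs and ordinary induction are equivalent~\cite{bt17,simpson}.

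\begin{figure}
\centering
\begin{tabular}{@{}p{2.4cm}p{5.8cm}p{5.8cm}@{}}
\toprule
Goal ($n\ge2$) & Follows from & Does not follow from\\
\midrule
$\B(\Mul_n)$ & one principle with $n$ variables and time $O(N^n)$ &
all principles of time $o(N^n)$, with any number of variables\\
\addlinespace
$\B(\Dep_{n,2})$ & the circularity principle with $n$ variables, which has linear time &
all valid schemes of arity $n-1$, with no bound on time\\
\bottomrule
\end{tabular}
\caption{Time and variables are independent resources. Both goals have cyclic
proofs that follow at most $n$ traces at a time.}
\label{fig:results}
\end{figure}

The closest earlier result is the theorem of Berardi and Tatsuta~\cite{bt19}
that the 2-Hydra statement has a cyclic proof and no proof by structural
induction. That statement is a descent by depth in two variables, so it does not
separate the circularity principle from cyclic proofs. In our terms, their
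theorem is the first step of the hierarchy of variables.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:desc} turns circular
proofs into descent principles and places them among cyclic proofs.
Section~\ref{sec:generic} develops the countermodels. The two hierarchies are
proved in Sections~\ref{sec:time} and~\ref{sec:vars}. Earlier work is discussed
in Section~\ref{sec:related}, and open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Zero and Successor}

We use classical first-order logic with equality, in one-sorted languages that
contain $0$, $s$ and the predecessor $p$. The theory $\Succ$ has the universal
axioms
\[
sx\ne0,\qquad p0=0,\qquad psx=x,\qquad x\ne0\Rightarrow spx=x,\qquad
s^jx\ne x\quad(j\ge1).
\]
A model of $\Succ$ consists of $\NN$ and any number of copies of $\ZZ$. We call
these components \emph{chains}. Order and intervals refer to a single chain, and
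elements of different chains are at infinite distance. We write $x+j$ for
$s^jx$, $x-j$ for $p^jx$, and $\dg(e)$ for the tuple $(e,\dots,e)$. The
\emph{depth} of $y\in\NN^k$ is $\max_i y_i$. For theories, $T\subseteq T'$ means
that $T'$ proves every axiom of $T$.

\begin{definition}
A \textbf{valid $k$-ary scheme} is a sentence in $0,s,p$ and finitely many
predicate variables of arity at most $k$ that is true in $\NN$ under every
interpretation of these variables. An \textbf{instance} is obtained by
substituting formulas, possibly with parameters, for the predicate variables and
taking the universal closure. The theory $\Val_k$ consists of all instances of
all valid $k$-ary schemes. In particular it contains $\Succ$.
\end{definition}

\subsection{Cyclic Proofs}

We use the system $\mathrm{CLKID}^\omega$ of~\cite{bs}, with $\Nat$ as its only
inductive predicate. It is the classical sequent calculus with equality, cut and
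substitution, extended by the introduction rules for $\Nat$ and the case rule
\[
\frac{\Gamma,\ t=0\vdash\Delta\qquad\quad\Gamma,\ t=sx,\ \Nat(x)\vdash\Delta}
{\Gamma,\ \Nat(t)\vdash\Delta}\qquad(x\text{ fresh}).
\]
Antecedents are sets, so $\Nat(t)$ may be retained in $\Gamma$. A \emph{trace}
follows antecedent formulas $\Nat(t)$ from conclusions to premises, through
substitutions and replacements of equals. It \emph{progresses} when it passes
from $\Nat(t)$ to $\Nat(x)$ in the case rule. A \emph{cyclic proof} is a finite
derivation graph in which every infinite path has a tail that carries an
infinitely progressing trace.

\begin{definition}
A cyclic proof has \textbf{width} at most $k$ if at most $k$ formulas $\Nat(t)$
can be marked at each node so that the trace condition is met by traces of
marked formulas. The theory $\Cyc_k$ consists of $\Succ$ and the $\Nat$-free
sentences $\varphi$ such that $\Gamma,\forall x\,\Nat(x)\vdash\varphi$ has a
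proof of width at most $k$ for some finite $\Gamma\subseteq\Succ$.
\end{definition}

\section{Circular Proofs are Descents}\label{sec:desc}

\begin{definition}
A $k$-ary \textbf{descent system} $R$ is a finite set of rules
$\theta\to\theta'$, where $\theta$ and $\theta'$ are $k$-tuples of terms built
from $0$, $s$ and variables, and every variable of $\theta'$ occurs in $\theta$.
We write $y\to_R z$, and call $z$ a \textbf{successor} of $y$, if $(y,z)$ is an
instance of a rule. The \textbf{time} $\tau_R(N)$ is the supremum of the lengths
of the $R$-paths in $\NN^k$ that start at depth at most $N$.

A formula $\varphi(y)$, possibly with parameters, is \textbf{$R$-progressive} if
\[
\forall y\,\bigl(\forall z\,(y\to_R z\Rightarrow\varphi(z))\Rightarrow\varphi(y)\bigr).
\]
The \textbf{descent principle} $\Desc(R)$ is the scheme stating that every
$R$-progressive formula holds for all $y$.
\end{definition}

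Rules may increment, decrement, copy, permute and reset coordinates, and may
test them for zero or equality. Over $\Succ$, a quantifier over the successors
of $y$ can be replaced by a finite Boolean combination, using $p$.

Consider a circular proof of a finite set $F$ of goals with at most $k$
inductive variables each. Repeated derivatives produce finitely many patterns
$\theta$ that cover all experiments. Each derived goal $\theta[e]$ is reduced
with the help of finitely many frozen instances $\theta'[e']$, where
$e,e'\in F$. After padding to length $k$, the pairs $\theta\to\theta'$ form a
descent system $R$, and the reductions show that the conjunction of $F$ is
$R$-progressive. The circularity principle accepts the proof when the hypotheses
are shallower than the goals that they serve.

\begin{definition}\label{def:circ}
The theory $\Circ_k$ consists of $\Succ$ and $\Desc(R)$ for every $k$-ary $R$
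whose steps in $\NN^k$ strictly decrease depth. The theory $\Fast_n$ consists of
$\Succ$ and $\Desc(R)$ for every $R$, of any arity, with $\tau_R(N)=o(N^n)$.
\end{definition}

Thus $\Circ_k$ is the circularity principle for $k$ inductive variables, with
first-order logic as the basic entailment. It allows any number of applications,
to any formulas, and parameters allow them to be nested. Clearly
$\Circ_k\subseteq\Fast_2$ for every $k$.

\begin{remark}
Definition~\ref{def:circ} fixes a reading of~\cite{ci} in two respects. First,
special hypotheses are defined there semantically, and we take those that are
constructor instances of the goals. Second, we let a hypothesis serve only
strictly deeper goals, whereas~\cite{ci} keeps all frozen hypotheses in one
pool. A restriction is needed when the basic entailment is full equational
deduction. Under the axiom $f(x)=\mathit{false}$, the frozen goal
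$f(n)=\mathit{true}$ yields $\mathit{false}=\mathit{true}$, and hence both of
its own derivatives.
\end{remark}

\begin{example}\textit{(Descent by depth)}\\
Let $P_r(y)=\{y_i-d\mid 1\le i\le k,\ 1\le d\le r\}$. In $\Dep_{k,r}$, the
successors of $y\ne\dg(0)$ are the tuples in $P_r(y)^k$, and $\dg(0)$ has none.
Splitting each variable into $0,\dots,r-1$ and $s^rx$ presents this relation by
finitely many rules. Every step decreases depth.
\end{example}

\begin{example}\textit{(Descent by multisets)}\\
A step of $\Mul_n$ from $x$ chooses $i$ with $x_i\ne0$ and a set $J$ with
$i\in J\subseteq\{1,\dots,n\}$, and writes $x_i-1$ into all positions in $J$.
For $J=\{i\}$ we say that the step \emph{lowers} $x_i$. Every step decreases the
multiset of coordinates~\cite{dm} and does not increase depth. Hence
$\tau_{\Mul_n}(N)\le(N+1)^n$.
\end{example}

Let $R$ be $\Mul_n$ or $\Dep_{n,2}$, and let $h$ be an $n$-ary predicate. We
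write $\B(R)$ for the statement that $h$ is $R$-progressive, and call
$\forall x\,h(x)$ its \emph{goal}. After splitting into constructor patterns,
$\B(R)$ is a finite set of conditional equations. For instance, $\B(\Mul_2)$
is~(\ref{eq:four}). The goal is an inductive consequence of $\B(R)$ because $R$
terminates. For $\Dep_{n,2}$ it has an immediate circular proof, in which each
derived goal is reduced by its own conditional equation.

\begin{lemma}\label{lem:normal}
$\Circ_k$ is axiomatized over $\Succ$ by the principles $\Desc(\Dep_{k,r})$,
$r\ge1$. In particular, $\Circ_1$ is equivalent over $\Succ$ to structural
induction.
\end{lemma}

\begin{proof}
Let $R$ decrease depth, and let $\theta\to\theta'$ be a rule of $R$. If
$\theta'$ has a component $s^aw$ with $w$ a variable, then $\theta$ has a
component $s^bw$ with $b>a$. To see this, make $w$ large and the other variables
zero. So there is an $r$ such that every coordinate of an $R$-successor of $y$
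lies in $P_r(y)\cup\{0,\dots,r\}$.

Let $\varphi$ be $R$-progressive. It holds at each tuple of numerals, by
finitely many uses of progressiveness. Let $\varphi^*(y)$ be the conjunction of
$\varphi(x)$ over all $x\in\{y_1,\dots,y_k,0,\dots,r\}^k$. Then
$\varphi^*(\dg(0))$ holds. If $x'$ is an $R$-successor of such an $x$, then
$\varphi(x')$ is a conjunct of $\varphi^*(z)$ for some $z\in P_r(y)^k$. Thus
$\varphi^*$ is $\Dep_{k,r}$-progressive, and it implies $\varphi$.

Finally, $\Desc(\Dep_{1,1})$ is structural induction, and $\Desc(\Dep_{1,r})$
follows by structural induction on
$\varphi(y)\land\dots\land\varphi(y-(r-1))$. \qed
\end{proof}

\begin{proposition}\label{prop:incl}
$\Circ_k\subseteq\Cyc_k\subseteq\Val_k$ and $\Desc(\Mul_k)\subseteq\Cyc_k$.
\end{proposition}

\begin{proof}
In the two cyclic proofs below, every antecedent contains $\forall x\,\Nat(x)$,
the needed axioms of $\Succ$, and the progressiveness of $\varphi$.

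For $\Mul_k$, start from $\Nat(y_1),\dots,\Nat(y_k)\vdash\varphi(y)$, with the
displayed antecedents marked. Progressiveness leaves one subgoal for each choice
of $i$ and $J$, under the assumption $y_i\ne0$. Apply the case rule to
$\Nat(y_i)$ and move its mark to the new formula. The zero case closes. The
other case returns to the start by equational reasoning, weakening and
substitution.

For $\Dep_{k,r}$, use one sequent $(\Nat(y_i))_{i\in I}\vdash\varphi(y^I)$ for
each nonempty $I\subseteq\{1,\dots,k\}$, where $y^I$ has $0$ in the positions
outside $I$. Progressiveness leaves one subgoal $\varphi(z)$ for each choice of
terms $z_j=y^I_{i_j}-d_j$. For each $j$ with $i_j\in I$, put mark $j$ on
$\Nat(y_{i_j})$ and advance it by $d_j$ uses of the case rule, retaining
principal formulas. In a zero case we have $z_j=0$, and mark $j$ is dropped. If
no mark survives, the subgoal is $\varphi(\dg(0))$, which holds by
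progressiveness. Otherwise, return to the sequent for the set of surviving
marks.

Follow an infinite path in either proof, and regard the marked formulas of the
displayed sequents as tokens. At each return, every token stays in place,
disappears, or is replaced by at most $k$ children reached with progress. At
least one child is created at each return. By K\"onig's lemma the forest of
tokens has an infinite branch, which is an infinitely progressing trace.
Together with Lemma~\ref{lem:normal}, this gives both inclusions in $\Cyc_k$.

Now take a proof of width at most $k$ and a model of $\Val_k$, and interpret
$\Nat$ as true everywhere. For a node $v$, let $Q_v$ be the set of tuples of
values of its marked terms under the assignments that falsify its sequent. This
is a definable relation of arity at most $k$. By inspection of the rules, an
assignment that falsifies a conclusion yields one that falsifies some premise.
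Under these assignments, values linked by a trace are equal, except that at a
progress point the old value is $s$ of the new one. Consider the sentence ``if
every tuple of every $Q_v$ has such a continuation, then every $Q_v$ is empty''.
It is a valid $k$-ary scheme, since a failure in $\NN$ would give an infinite
path and, by the trace condition, an infinite descent in $\NN$. Hence the root
sequent is true in the model. \qed
\end{proof}

\section{Generic Countermodels}\label{sec:generic}

In this section $n\ge2$, and successors refer to one of the systems $\Mul_n$ and
$\Dep_{n,2}$. In both, $\dg(x_i-1)$ is a successor of $x$ whenever $x_i\ne0$.

\begin{definition}
A \textbf{structure} is a pair $(A,X)$ with $A\models\Succ$ and
$X\subseteq A^n$. The elements of $X$ are its \textbf{facts}. It is
\textbf{closed} if every fact has a successor that is a fact. A closed structure
is \textbf{generic} if it satisfies every existential formula, with parameters
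from it, that holds in some closed extension.
\end{definition}

An extension adds chains, and adds only facts that have a coordinate in a new
chain. Closedness is a universal property, so every countable closed structure
extends to a countable generic one~\cite[Section~8.2]{hodges}. A generic
structure has a fact, since we can add a chain together with all its diagonal
tuples. \emph{If $h$ is interpreted as the complement of $X$, every generic
structure therefore satisfies $\B(R)$ and refutes its goal.} It remains to find
out which induction principles it satisfies.

For a tuple $u$, the \emph{window} $W_\rho(u)$ is the set of values of the terms
$x+j$ and $x-j$, where $j\le\rho$ and $x$ is $0$ or an entry of $u$. For tuples
in two structures, $u\equiv_\rho v$ means that they satisfy the same equalities
and the same $X$-atoms between these terms. In that case, matching the terms
gives a bijection $f:W_\rho(u)\to W_\rho(v)$. It preserves and reflects facts,
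and it commutes with $s$ and $p$ on $W_{\rho-1}(u)$. For tuples of a given
length, $\equiv_\rho$ has finitely many classes, each defined by a
quantifier-free formula. Conversely, every quantifier-free formula is invariant
under $\equiv_\rho$ for all large $\rho$. Radii are always at least~$2$.

A window is a union of maximal intervals. We call those that do not contain $0$
its \emph{blocks}. The next lemma says that blocks can be moved freely.

\begin{lemma}\textbf{(rearrangement)}\label{lem:move}\\
Let $(A,X)$ be a structure and $W=W_\rho(u)$. Suppose that every fact in $W^n$
has a successor in $X$. Let $g$ map $W$ into a model $B$ of $\Succ$ by fixing
the interval of $0$ and translating each block, so that the images of the
intervals are disjoint and non-adjacent. Put
\[
X'=g(X\cap W^n)\ \cup\ \{\dg(g(e)-1)\mid e\text{ is the least element of a block}\}.
\]
Then $u\equiv_\rho g(u)$ in $(A,X)$ and $(B,X')$, and every tuple in
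$g(X\cap W^n)$ has a successor in $X'$. Moreover, $u\equiv_\rho u'$ for some
tuple $u'$ in some generic structure.
\end{lemma}

\begin{proof}
The added diagonals lie outside $g(W)^n$, which gives $u\equiv_\rho g(u)$. Let
$x\in X\cap W^n$, and let $x'\in X$ be a successor. Each coordinate of $x'$
arises from a coordinate of $x$ by subtraction. If no subtraction leaves its
interval, then $g(x')$ is a successor of $g(x)$. Otherwise some subtraction
passes below the least element $e$ of a block, and $\dg(g(e)-1)$ is a successor
of $g(x)$.

For the last claim, send each block to its own copy of $\ZZ$, and add all the
diagonal tuples below the block. The resulting structure is closed. Extend it to
a generic one. \qed
\end{proof}

\begin{definition}
The system has the \textbf{extension property} if for every $\rho$ there is a
$\rho^+$ with the following property. Whenever $u\equiv_{\rho^+}v$ in closed
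structures $(A,X)$ and $(B,X')$, and $c\in A$, some closed extension of $(B,X')$
contains an element $d$ with $uc\equiv_\rho vd$.
\end{definition}

If $c\in W_{\rho^+-\rho}(u)$, then $d=f(c)$ works and no extension is needed. So
only elements $c$ outside this window, which we call \emph{far}, need attention.

\begin{lemma}\textbf{(locality)}\label{lem:local}\\
Assume the extension property. For every formula $\varphi$ there is a $\rho$
such that tuples $u\equiv_\rho v$ in generic structures agree on $\varphi$.
Hence $\varphi$ is equivalent, in all generic structures, to one quantifier-free
formula.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. Atomic formulas and connectives are immediate.
Let $\rho$ work for $\psi$, let $u\equiv_{\rho^+}v$, and suppose that
$\psi(u,c)$ holds. Some closed extension of the second structure contains a $d$
with $uc\equiv_\rho vd$. This is a quantifier-free condition on $vd$, so the
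generic structure itself contains such a $d$. Then $\psi(v,d)$ holds. By
symmetry, $\rho^+$ works for $\exists x\,\psi$. \qed
\end{proof}

\section{The Time Hierarchy}\label{sec:time}

In this section, closed and generic structures refer to $\Mul_n$, with $n\ge2$.

\begin{lemma}\label{lem:extmul}
$\Mul_n$ has the extension property.
\end{lemma}

\begin{proof}
Take $\rho^+=3\rho+2$, and let $c$ be far. Add a new chain to $B$ and choose $d$
in it. Define $g$ on $W_{\rho+1}(uc)$ by $g=f$ on $W_{\rho+1}(u)$ and by
translating the interval $I=[c-\rho-1,c+\rho+1]$ so that $g(c)=d$. These two
parts of the window are disjoint.

For every fact $x\in W_\rho(uc)^n$ with a coordinate in $I$, add the fact
$g(x)$, and choose a successor $x'\in X$. Then $g(x')$ is a successor of $g(x)$.
If $x'$ has no coordinate in $I$, then $g(x')$ is already a fact. If $x'$ has
such a coordinate and lies in $W_\rho(uc)^n$, then $g(x')$ is one of the added
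facts. In the remaining case, $g(x')$ has a coordinate in the new chain and a
coordinate outside $W_\rho(vd)$. Choose a coordinate in the new chain, taking
one equal to $d-\rho-1$ if there is one. Add $g(x')$ and all tuples obtained
from it by lowering that coordinate repeatedly. None of these tuples lies in
$W_\rho(vd)^n$.

The result is a closed extension in which $uc\equiv_\rho vd$. \qed
\end{proof}

\begin{theorem}\textbf{(time hierarchy)}\label{thm:time}\\
Let $n\ge2$. The goal of $\B(\Mul_n)$ follows from $\B(\Mul_n)$ and one descent
principle of time $O(N^n)$, and also from $\B(\Mul_n)$ and $\Cyc_n$. In the
language $\{0,s,p,h\}$, it does not follow from $\B(\Mul_n)$ and $\Fast_n$.
\end{theorem}

The idea is the following. A counterexample to $\Desc(R)$ in a generic structure
tells us how to keep taking $R$-steps while inspecting only a bounded window. We
run it in $\NN$, where every path of facts must end. The run continues as long
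as no end is inside the window. The window moves at bounded speed, so we can
keep the ends hidden for $\Omega(N^n)$ steps by prolonging the paths outside it.

\begin{proof}
The positive claims follow from $\Desc(\Mul_n)$ and
Proposition~\ref{prop:incl}. For the negative claim, let $M$ be a generic
structure. Suppose that $\Desc(R)$ fails in $M$, for a $k$-ary system $R$ and a
formula $\varphi(a,y)$ with a tuple $a$ of parameters. It suffices to show that
$\tau_R(N)=\Omega(N^n)$.

By Lemmas~\ref{lem:local} and~\ref{lem:extmul}, $\neg\varphi$ is equivalent in
generic structures to a quantifier-free formula $\psi$. Let $\chi(a,y)$ be
quantifier-free and equivalent over $\Succ$ to
$\exists z\,(y\to_Rz\land\psi(a,z))$. Then $M$ satisfies $\psi(a,y^*)$ for some
$y^*$, and it satisfies
\[
U(a):\qquad\forall y\,(\psi(a,y)\Rightarrow\chi(a,y)).
\]
Fix $\rho$ so large that Lemma~\ref{lem:local} holds for $U$ with radius $\rho$,
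that $\psi$ and $\chi$ are $\equiv_\rho$-invariant in all structures, and that
every $R$-successor of a tuple $y$ has its coordinates in $W_\rho(y)$.

\medskip\noindent
\emph{Claim.} Let $(\NN,X)$ be a structure in which $b\equiv_\rho a$ and
$\psi(b,y)$ hold. If every fact in $W_\rho(by)^n$ has a $\Mul_n$-successor in
$X$, then $y$ has an $R$-successor $z$ with $\psi(b,z)$.

\smallskip
Indeed, Lemma~\ref{lem:move} gives $by\equiv_\rho b'y'$ with $b'y'$ in a generic
structure. There $\psi(b',y')$ holds, and $U(b')$ holds because
$b'\equiv_\rho a$. So $\chi(b',y')$ holds, and therefore $\chi(b,y)$ holds.

\medskip\noindent
\emph{The initial position.} Put $m=(|a|+k+1)(4\rho+1)$, where $|a|$ is the
length of $a$, and put $\varepsilon=1/(4m)$. Let $N>2m$. Apply
Lemma~\ref{lem:move} to $W_\rho(ay^*)$ with $B=\NN$, placing the least element
of the $j$-th block at $(m+3+j)N$, for $j=1,2,\dots$. We obtain a structure
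$(\NN,X)$ and a tuple $by^0\equiv_\rho ay^*$ with entries at most $(2m+4)N$.
Call the added diagonal facts \emph{heads}. All their coordinates are at least
$(m+3)N$.

We construct an $R$-path $y^0,y^1,\dots$ in rounds, enlarging $X$ as we go.
Write $W_t=W_\rho(by^t)$ and $V_t=W_{2\rho}(by^t)$. Both sets have at most $m$
elements. By the choice of $\rho$, we have $W_{t+1}\subseteq V_t$, and every
point of $V_{t+1}$ is within distance $\rho$ of $V_t$. At the start of round $t$
the following hold:
\begin{enumerate}
\item[(1)] $b\equiv_\rho a$ and $\psi(b,y^t)$ hold in $(\NN,X)$;
\item[(2)] every fact that is not a head has a successor in $X$;
\item[(3)] the last coordinate of every head is outside $W_t$.
\end{enumerate}
They hold for $t=0$.

\medskip\noindent
\emph{One round.} First we \emph{move} each head whose last coordinate is in
$V_t$. To move a head is to add to $X$ a $\Mul_n$-path that starts at it, stays
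outside $W_t^n$, and ends at a tuple whose last coordinate is at distance more
than $\varepsilon N$ from $V_t$. That tuple replaces the old head. Moves do not
change the facts in $W_t^n$, so they preserve (1)--(3). Afterwards the last
coordinate of every head is outside $V_t$.

By (2) and (3), the Claim applies. It gives an $R$-successor $y^{t+1}$ of $y^t$
with $\psi(b,y^{t+1})$. Since $W_{t+1}\subseteq V_t$, the three conditions hold
for $t+1$. The construction therefore continues as long as the required moves
are possible. Heads do not obstruct each other, because a path may pass through
existing facts.

\medskip\noindent
\emph{Moving a head.} Each head $x$ carries a counter
$\delta_1\ge\dots\ge\delta_{n-1}\ge0$, initially $(N,\dots,N)$, such that
\begin{equation}\label{eq:counter}
x_j\ge2N+(m+1)\delta_j\qquad(1\le j\le n-1).
\end{equation}
Suppose that the counter is not zero. Let $i$ be the last index with
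$\delta_i>0$, and let $w$ be the largest number below $x_i$ that is outside
$W_t$. Then $w\ge x_i-m-1\ge2N+(m+1)(\delta_i-1)$. At most
$m(2\varepsilon N+1)<N+1$ numbers are within distance $\varepsilon N$ of $V_t$,
so some $w'\in[N,2N]$ is farther away. The move has three parts.
\begin{itemize}
\item Lower coordinate $i$ to $w+1$. Throughout, coordinate $n$ is outside
$W_t$, by (3).
\item In one step, write $w$ into positions $i,\dots,n$.
\item Lower coordinate $n$ to $w'$. Throughout, coordinate $i$ equals
$w\notin W_t$.
\end{itemize}
This path stays outside $W_t^n$. Replace $\delta_i,\dots,\delta_{n-1}$ by copies
of $\delta_i-1$, which restores~(\ref{eq:counter}). The new counter is the
lexicographic predecessor of the old one among weakly decreasing tuples. Hence
each head can be moved $K=\binom{N+n-1}{n-1}-1$ times.

\medskip\noindent
\emph{The length of the path.} The set $V_t$ travels at most $\rho$ per round.
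So consecutive moves of one head are more than $\varepsilon N/\rho$ rounds
apart, and no head needs move number $K+1$ before round $K\varepsilon N/\rho$.
We conclude that
\[
\tau_R\bigl((2m+4)N\bigr)\ \ge\ K\varepsilon N/\rho\ =\ \Omega(N^n).
\]
The numbers $m$, $\varepsilon$ and $\rho$ do not depend on $N$, and $\tau_R$ is
monotone. Thus $\tau_R(N)=\Omega(N^n)$. \qed
\end{proof}

\begin{corollary}\label{cor:measure}
In the language $\{0,s,p,h\}$, the goal of~(\ref{eq:four}) follows
from~(\ref{eq:four}) in $\Cyc_2$, but not in $\bigcup_k\Circ_k$. More generally,
replace depth in Definition~\ref{def:circ} by any measures $\mu:\NN^k\to\NN$
whose maxima on $[0,N]^k$ are $o(N^n)$. The resulting principles together do not
derive the goal of $\B(\Mul_n)$ from $\B(\Mul_n)$.
\end{corollary}

\begin{proof}
If every step of $R$ decreases $\mu$, then $\tau_R(N)$ is at most the maximum of
$\mu$ on $[0,N]^k$. \qed
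\end{proof}

For $n=2$ this covers the total size of an experiment. It therefore also covers
hypotheses obtained by replacing variables with proper subterms, which are the
incarnations of~\cite{ci}.

\section{The Number of Inductive Variables}\label{sec:vars}

In this section, successors, closed structures and generic structures refer to
$\Dep_{n,2}$, with $n\ge2$. A definable relation of arity less than $n$ cannot
inspect a fact whose coordinates are far from each other and from the
parameters. We use such facts as ends of paths in $\NN$.

\begin{definition}
Let $a$ be a tuple and $\ell\ge1$. An $n$-tuple is \textbf{$\ell$-spread} over
$a$ if its coordinates are at distance more than $\ell$ from each other, from
$0$, and from the entries of $a$. When $a$ and $\ell$ are fixed, the other
tuples are \textbf{visible}, and $X^\circ$ is the set of visible tuples of $X$.
We allow $\ell=\infty$, in which case every tuple is visible.
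\end{definition}

\begin{lemma}\textbf{(copying)}\label{lem:copy}\\
Let $\ell\le\rho$ or $\ell=\infty$. Put $T=2\rho+1$ and $\sigma=\rho+2T$. Let
$u$ and $v$ be tuples in structures $(A,X)$ and $(B,X')$, and define visibility
over initial segments of $u$ and $v$ of the same length. Assume that
\begin{enumerate}
\item[(a)] $u\equiv_{4\sigma}v$ in $(A,X^\circ)$ and $(B,X'^\circ)$;
\item[(b)] every visible fact of $(A,X)$ starts a path of $T$ steps whose
visible members are all facts;
\item[(c)] $c\in A\setminus W_{3\sigma}(u)$ and
$d\in B\setminus W_{3\sigma}(v)$.
\end{enumerate}
Let $H=\{\dg(e)\mid d-\sigma-1\le e<d-\rho\}$. Then there is a set
$E\subseteq W_\sigma(vd)^n$ such that
\begin{enumerate}
\item[(i)] every tuple in $E$ has a coordinate within distance $\sigma$ of $d$;
\item[(ii)] every tuple in $E$ has a successor in $E\cup X'\cup H$;
\item[(iii)] if $X''$ agrees with $X'$ on $W_\rho(v)^n$ and with $E$ on the rest
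of $W_\rho(vd)^n$, then $uc\equiv_\rho vd$ in $(A,X^\circ)$ and $(B,X''^\circ)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $g$ on $W_\sigma(uc)$ by $g=f$ on $W_\sigma(u)$ and by translating
$I=[c-\sigma,c+\sigma]$ so that $g(c)=d$. The two parts are more than $\sigma$
apart in both structures, and $f$ commutes with $s$ and $p$ on
$W_{4\sigma-1}(u)$. So $g$ is injective, it preserves steps that start in
$W_{\sigma-2}(uc)^n$, and it preserves and reflects visibility.

For each visible fact $x\in W_\rho(uc)^n$ with a coordinate in $I$, choose a
path $x=x^0,\dots,x^T$ as in (b). Each coordinate of $x^t$ lies in
$W_{\rho+2t}(u)$ or in $[c-\rho-2t,\,c+\rho-t]$. Put $g(x^t)$ into $E$ whenever
$x^t$ has a coordinate in $I$. This gives (i).

Let $g(x^t)\in E$. If $t=T$, it has a coordinate in $[d-\sigma,d-\rho-1]$, and
hence a successor in $H$. If $t<T$ and $x^{t+1}$ has a coordinate in $I$, then
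$g(x^{t+1})\in E$. Otherwise the $n$ coordinates of $x^{t+1}$ arise from at most
$n-1$ coordinates of $x^t$, so two of them are at distance at most $1$. Then
$x^{t+1}$ is visible. It is a fact by (b), and $g(x^{t+1})\in X'$ by (a). This
gives (ii).

Finally, let $x\in W_\rho(uc)^n$ be visible, with a coordinate in $I$. If $x$ is
a fact, then $g(x)\in E$ by construction. If $g(x)\in E$, then $x$ is a visible
member of a chosen path, so it is a fact. With (a), this gives (iii). \qed
\end{proof}

\begin{lemma}\label{lem:extdep}
Assume (a) and (b), let $c\notin W_{3\sigma}(u)$, and let $(B,X')$ be closed.
Then some closed extension of $(B,X')$ contains a $d$ such that
$uc\equiv_\rho vd$ holds for the visible facts. In particular, $\Dep_{n,2}$ has
the extension property.
\end{lemma}

\begin{proof}
Choose $d$ in a new chain. Add the set $E$ of Lemma~\ref{lem:copy}, and add
$\dg(e)$ for all $e<d-\rho$ in that chain. For the last claim, take
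$\ell=\infty$ and $\rho^+=4\sigma$, and note that (b) holds in every closed
structure. \qed
\end{proof}

\begin{theorem}\textbf{(hierarchy of variables)}\label{thm:vars}\\
Let $k\ge1$ and $n=k+1$. The goal of $\B(\Dep_{n,2})$ follows from
$\B(\Dep_{n,2})$ by one application of the circularity principle with $n$
variables. In the language $\{0,s,p,h\}$, it does not follow from
$\B(\Dep_{n,2})$ and $\Val_k$.
\end{theorem}

\begin{proof}
The first claim was noted in Section~\ref{sec:desc}. For the second, let $(M,X)$
be countable and generic. We show that it satisfies $\Val_k$.

Take a valid $k$-ary scheme, and interpret its predicate variables by relations
definable with parameters $a$. By Lemmas~\ref{lem:local} and~\ref{lem:extdep},
there is an $r$ such that membership of $y$ in each of these relations depends
only on the $\equiv_r$-class of $ay$. Define visibility over $a$, with
$\ell=2r$. Every tuple in $W_r(ay)^n$ is visible. Indeed, $y$ has fewer than $n$
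entries, so either some coordinate is within $r$ of $0$ or of an entry of $a$,
or two coordinates are within $r$ of the same entry of $y$.

The relations are therefore definable in $(M,X^\circ,a)$. Substituting their
definitions turns the scheme into a sentence $\Phi$, which we write with
unnested atomic formulas. By validity, $\Phi$ holds in every structure with
universe $\NN$, for every choice of parameters. Let $q$ be its quantifier rank.
It suffices to find $Y\subseteq\NN^n$ and $b$ such that $(M,X^\circ,a)$ and
$(\NN,Y^\circ,b)$ agree on such sentences of rank $q$. Here $Y^\circ$ refers to
visibility over $b$.

Put $\rho_q=\ell$. For $i<q$, let $\rho_i$ be the number $4\sigma$ that
Lemma~\ref{lem:copy} associates with $\rho=\rho_{i+1}$. Put $L=2\rho_0+1+\ell$
and $\lambda=2n(L+1)$. We build $Y$ in finite stages, maintaining that
\begin{equation}\label{eq:almost}
\text{every tuple in $Y$ has a successor in $Y$ or is $L$-spread over $b$.}
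\end{equation}
For $e>\lambda$, the \emph{tail} of $\dg(e)$ is the following path. First
subtract $1$ from all coordinates, $L+1$ times. Then, for $j=1,\dots,n-1$, take
$L+1$ steps that subtract $1$ from the first $j$ coordinates and $2$ from the
others. The tail stays in $[e-\lambda,e]^n$. The coordinates of its last tuple
are below $e-L$ and more than $L$ apart.

\medskip\noindent
\emph{The first stage.} Apply Lemma~\ref{lem:move} to $W_{2\rho_0}(a)$ with
$B=\NN$, leaving gaps longer than $\lambda+L+2$ between the intervals. Let $b$
be the image of $a$. Attach a tail to each added diagonal. The tails stay in the
gaps, and~(\ref{eq:almost}) holds. We have $a\equiv_{2\rho_0}b$. Since
$\ell\le\rho_0$, the matching preserves and reflects visibility on
$W_{\rho_0}(a)^n$. Hence $a\equiv_{\rho_0}b$ for the visible facts. From now on,
$\equiv$ refers to visible facts only.

\medskip\noindent
\emph{The later stages.} Enumerate all $(i,u,c,v)$ such that $i<q$, the tuples
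$u$ in $M$ and $v$ in $\NN$ extend $a$ and $b$ by $i$ entries, and $c\in M$.
When such a quadruple is treated, let $\rho=\rho_{i+1}$ and $\sigma=\rho_i/4$.
Choose $K$ so that $[0,K]$ contains $W_{\rho_i}(v)$, all coordinates of the
present facts, and all windows considered at earlier stages.

If $u\equiv_{\rho_i}v$ and $c\notin W_{3\sigma}(u)$, choose
$d>K+3\sigma+\lambda+L+2$ and apply Lemma~\ref{lem:copy}. Add to $Y$ the sets
$E$ and $H$ and the tail of $\dg(d-\sigma-1)$. This
preserves~(\ref{eq:almost}) by (ii), and it gives $uc\equiv_{\rho_{i+1}}vd$ by
(iii). Otherwise do nothing. Every added fact has a coordinate above $K$. So the
facts in a window never change after the stage that considers it.

\medskip\noindent
\emph{Back and forth.} Let $Y$ be the union of all stages. Suppose that $u$ and
$v$ extend $a$ and $b$ by $i<q$ entries, and that $u\equiv_{\rho_i}v$. We check
that any further element on either side can be matched with radius $\rho_{i+1}$.
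An element of $W_{3\sigma}(u)$ or $W_{3\sigma}(v)$ is matched by $f$ or
$f^{-1}$. Any other element of $M$ is matched by the construction.

For any other element of $\NN$, we first verify (b) in $(\NN,Y)$. Starting at a
fact, follow successors in $Y$. By~(\ref{eq:almost}), this can stop only at an
$L$-spread tuple. From there, subtract $1$ from all coordinates at each step.
These further tuples are invisible, because $L-T\ge\ell$. Now
Lemma~\ref{lem:extdep} gives a matching element in a closed extension of
$(M,X)$. Visibility over $a$ is quantifier-free, so the matching condition is
quantifier-free too. By genericity, there is a matching element in $M$.

After $q$ rounds, the chosen tuples satisfy the same unnested atomic formulas.
By the Ehrenfeucht--Fra\"{\i}ss\'e theorem~\cite[Section~3.3]{hodges}, $\Phi$
holds in $(M,X^\circ,a)$. \qed
\end{proof}

\begin{corollary}\label{cor:table}
Let $j,k\ge1$. Each of the inclusions $\Circ_j\subseteq\Circ_k$,
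$\Circ_j\subseteq\Cyc_k$ and $\Cyc_j\subseteq\Cyc_k$ holds in all languages if
and only if $j\le k$.
\end{corollary}

\begin{proof}
For $j\le k$, pad the rules with zeros and use Proposition~\ref{prop:incl}. For
$j>k$, the left-hand theory contains $\Circ_{k+1}$, and the right-hand theory is
contained in $\Val_k$. Apply Theorem~\ref{thm:vars}. \qed
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Explicit induction and cyclic proof}

The circularity principle for induction, special hypotheses, and the depth of an
experiment are taken from~\cite{ci}. That paper compares circular induction with
cyclic provers, but contains no lower bound on provability.

\paragraph{The 2-Hydra.}
Brotherston and Simpson~\cite{bs} conjectured that cyclic proofs and explicit
induction prove the same sequents. Berardi and Tatsuta~\cite{bt19} refuted this
with a statement about a binary predicate over zero and successor. They observe
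that it is true by induction on the larger of its two arguments, and they prove
it by structural induction once $\le$ is available. We follow them in using an
uninterpreted predicate constrained by Horn clauses, and in refuting the goal in
a nonstandard model with quantifier elimination. Their result gives
$\Circ_2\not\subseteq\Circ_1$. Our countermodels satisfy much more than
structural induction. Those of Theorem~\ref{thm:time} satisfy induction on the
maximum of any number of variables, and in particular every instance of the
2-Hydra principle. Those of Theorem~\ref{thm:vars} satisfy every valid scheme of
a prescribed arity.

\paragraph{Translations.}
Cyclic proofs can be turned into inductive ones in the presence of ordinal
approximations~\cite{sd}, of arithmetic~\cite{bt17,simpson}, or of an explicit
transitive order with well-founded induction~\cite{go}. All these translations
can express that one value bounds another. Our results limit what can be
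recovered, without such an addition to the language, by stronger induction
principles alone.

\paragraph{Restricted lemmas.}
Other unprovability results restrict the formulas that a proof may use. Examples
are the results on clause set cycles~\cite{hv} and on cut-free cyclic
proofs~\cite{obt}. Here every first-order formula of the language may be used,
both as a lemma and as an induction formula.

\subsection{Termination and games}

The trace condition corresponds to size-change termination~\cite{ljb}. Maximum
and multiset orders are used as ranking functions in~\cite{bc}, and the running
time of size-change systems is determined in~\cite{cdz}. Those works concern the
ranking and the speed of a given system. Theorem~\ref{thm:time} makes speed an
obstacle to deriving the principle of one system from the principles of others.

The tools of our proofs have familiar sources. Existentially closed expansions
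by a predicate are studied in~\cite{cp}, and windows of shrinking radius are
standard in locality arguments~\cite{libkin}. An adversary who may revise
whatever the opponent has forgotten appears in the game for resolution
width~\cite{ad}. Pursuit games are used to bound the number of rounds of pebble
games from below in~\cite{glns}.

\section{Conclusion}\label{sec:concl}

Over zero and successor, the implicit order of circular induction affects what
is provable, even with arbitrary first-order lemmas and nesting. Ordering by
depth gives a strictly increasing sequence of theories, indexed by the number of
inductive variables. The sequence starts with structural induction, and its
union misses a goal that has a cyclic proof of width two. Measures of any fixed
polynomial degree also fail to capture cyclic proofs.

Two questions remain open. The multiset order has unbounded degree as the number
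of variables grows, so Theorem~\ref{thm:time} does not decide whether it
captures all cyclic proofs. We have also treated only the natural numbers. With
a binary constructor, several variables can be packed into one, and it is not
clear which form the two hierarchies take over trees.

\begin{thebibliography}{99}

\bibitem{ad}
Atserias, A., Dalmau, V.: A combinatorial characterization of resolution width.
J. Comput. Syst. Sci. 74(3) (2008)

\bibitem{bc}
Ben-Amram, A.M., Codish, M.: A SAT-based approach to size change termination
with global ranking functions. In: TACAS (2008)

\bibitem{bt17}
Berardi, S., Tatsuta, M.: Equivalence of inductive definitions and cyclic proofs
under arithmetic. In: LICS (2017)

\bibitem{bt19}
Berardi, S., Tatsuta, M.: Explicit induction is not equivalent to cyclic proofs
for classical logic with inductive definitions. Log. Methods Comput. Sci. 15(3),
10:1--10:25 (2019)

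\bibitem{bs}
Brotherston, J., Simpson, A.: Sequent calculi for induction and infinite
descent. J. Log. Comput. 21(6) (2011)

\bibitem{cp}
Chatzidakis, Z., Pillay, A.: Generic structures and simple theories. Ann. Pure
Appl. Logic 95 (1998)

\bibitem{cdz}
Colcombet, T., Daviaud, L., Zuleger, F.: Size-change abstraction and max-plus
automata. In: MFCS (2014)

\bibitem{dm}
Dershowitz, N., Manna, Z.: Proving termination with multiset orderings. Commun.
ACM 22(8) (1979)

\bibitem{glns}
Grohe, M., Lichter, M., Neuen, D., Schweitzer, P.: Compressing CFI graphs and
lower bounds for the Weisfeiler--Leman refinements. In: FOCS (2023)

\bibitem{go}
Grotenhuis, L., Otten, D.: A direct translation from abstract cyclic proofs to
inductive proofs. arXiv:2602.12054 (2026)

\bibitem{hv}
Hetzl, S., Vierling, J.: Unprovability results for clause set cycles.
arXiv:2110.03246 (2021)

\bibitem{hodges}
Hodges, W.: Model Theory. Cambridge University Press (1993)

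\bibitem{ljb}
Lee, C.S., Jones, N.D., Ben-Amram, A.M.: The size-change principle for program
termination. In: POPL (2001)

\bibitem{libkin}
Libkin, L.: Elements of Finite Model Theory. Springer (2004)

\bibitem{ci}
Lucanu, D., Ro\c{s}u, G., Goriac, E., Caltais, G.: Circular induction.
arXiv:2605.24968 (2026)

\bibitem{obt}
Oda, Y., Brotherston, J., Tatsuta, M.: The failure of cut-elimination in cyclic
proof for first-order logic with inductive definitions. arXiv:2106.11798 (2021)

\bibitem{simpson}
Simpson, A.: Cyclic arithmetic is equivalent to Peano arithmetic. In: FoSSaCS
(2017)

\bibitem{sd}
Sprenger, C., Dam, M.: On the structure of inductive reasoning: circular and
tree-shaped proofs in the $\mu$-calculus. In: FoSSaCS (2003)

\end{thebibliography}

\end{document}
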